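\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Sm}{\mathcal S_m}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Locally Trained ReLU Networks Beyond the Lipschitz Rate:\\
Depth and Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Sarkar (2026) fit a ReLU network by least squares to the $k$
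nearest neighbours of a query point. On a $q$-dimensional manifold, their best
pointwise rate is the Lipschitz rate $n^{-2/(2+q)}$, up to logarithms. They
suggest that network approximation results could take the theory further, and
we determine how much further. Let $q\ge2$, let the design density be bounded
above and below, and let the noise be Gaussian. Suppose that networks of the
fitted architecture approximate the regression function to order $r^\alpha$,
$\alpha>1$, in root mean square on balls of radius $r$ about the query point.
For one hidden layer with bounded weights and fixed width at least three, the
pointwise minimax risk on every smooth manifold has exact order
$(\log n/n)^{2(2\alpha+1)/\{3(2\alpha+q)\}}$ when
$\alpha\le(5q-4)/(2q-4)$, and the local network attains it. Above this
threshold the network attains $(\log n/n)^{4/(4+q)}$, whose exponent is the
Lipschitz exponent in half the dimension. On a sphere no estimator has a better
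exponent, even for targets consisting of one neuron. A Lepski rule attains both
rates without knowing $\alpha$. In contrast, with two or more hidden layers and
at least $q+1$ units in the first, the minimax risk remains of order
$n^{-2/(2+q)}$ for every $\alpha\ge1$. The main tool is a sharp bound on how
far a shallow ReLU network can concentrate at a point of a curved manifold.

\medskip
\noindent\textbf{Keywords:} Depth separation; intrinsic dimension;
$k$-nearest neighbours; pointwise minimax risk; ReLU networks.
\end{abstract}

\section{Introduction}

We observe independent pairs $(X_i,Y_i)$ from the regression model
\begin{equation}\label{eq:model}
Y_i=f_0(X_i)+\sigma W_i,\qquad i=1,\ldots,n,
\end{equation}
where $\sigma>0$ and the $W_i$ are standard normal and independent of the
covariates. The law $\mu$ of $X_i$ is carried by a $q$-dimensional manifold in
$[0,1]^d$, with $q\ge2$. The aim is to estimate $f_0(x)$, under squared loss,
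at a given point $x$ of the manifold.

\citet{BS} propose to train a network with activation $\varrho(t)=\max\{t,0\}$
on the $k$ observations nearest to $x$, and to evaluate it at $x$. Their
networks have parameters in $[-1,1]$, sup norm at most $F$ and Lipschitz
constant at most $K$. For $\alpha$-H\"older targets with $\alpha\le1$ they
obtain the minimax rate $n^{-2\alpha/(2\alpha+q)}$ up to logarithms. (Our $q$
is their $d^*$.) Their proof uses only constant functions as approximants, and
a plain nearest-neighbour average has the same rate. They name a local
polynomial or network approximation result as an ingredient needed for higher
smoothness, and they leave the comparison with local polynomials to
experiment.

Suppose such a result is available, so that the networks approximate $f_0$ to
order $r^\alpha$ on $B(x,r)$ for some $\alpha>1$. The fit is then more
accurate on average over the neighbourhood. Whether it is more accurate at $x$
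depends on how well a network can hide an error there. Three examples show
what is at stake.

\subsection{A ridge, a cap and a pyramid}\label{sec:example}

Let $\mu$ be uniform on a $q$-dimensional sphere with inward unit normal $\nu$
at $x$. Let $w$ be a unit tangent vector, and let $v_0,\ldots,v_q$ be the
vertices of a centred regular simplex in the tangent space. The networks
\[
\varrho\big(\eps-|w^\top(z-x)|\big),\qquad
\varrho\big(\eps-\nu^\top(z-x)\big),\qquad
\varrho\Big(\eps-\sum_{i=0}^q\varrho\big(v_i^\top(z-x)\big)\Big)
\]
all equal $\eps$ at $z=x$ and have bounded Lipschitz constants. The first is a
ridge, which can be written with three units in one hidden layer. Near $x$ it
occupies mass of order $\eps$. The second is a single unit. Because the sphere
is curved, it cuts off a cap of mass only $\eps^{q/2}$. The third is a pyramid.
It uses two hidden layers and occupies mass $\eps^q$ near $x$.

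A perturbation of height $\eps$ on mass $\eps^{j}$ cannot be reliably detected
when $n\eps^{2+j}$ is small. The three examples therefore give the barriers
$n^{-2/3}$, $n^{-4/(4+q)}$ and $n^{-2/(2+q)}$, and the last is already the
Lipschitz rate. The difficult case is one hidden layer. The creases of its
units are curved hypersurfaces of the manifold, which may touch and almost
cancel. We prove that, on a smooth manifold with $q\ge3$, no such cancellation
among a fixed number of units is more concentrated than the cap.

\subsection{Related Works}

Most risk bounds for networks concern integrated loss
\citep[e.g.][]{SH,PN}. \citet{SZ} obtain local rates for univariate Lipschitz
least squares and for wide shallow networks. \citet{Peng} extends their
perturbation method to several dimensions and to regularised ReLU networks.
\citet{Ding} prove a dimension-dependent sup-norm lower bound for least squares
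over large ReLU classes. They also observe that interpolation between $L_2$ and
Lipschitz norms converts even a parametric integrated rate into only the
Lipschitz rate. Theorem~\ref{thm:transfer} improves on that conversion by a
power for one hidden layer of fixed width. Its qualitative ancestor is the
result of \citet{CLM} that, in Euclidean space, localized approximation can
require a second hidden layer.

The closest rates are those of \citet{JLT}, who estimate one composition
$f\circ G$ in sup norm, with upper bounds for smoothness indices at most two.
The effective dimension $1+(q-1)/\beta$ found below appears there for
Lipschitz $f$ and $\beta$-smooth $G$. In a chart, a shallow network is a sum
of such compositions with $f=\varrho$. We have to control cancellation between
the summands, and we do so for all integers $\beta\ge2$. This brings out the
second effective dimension $q/2$.

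Several devices are borrowed. Rotating a ridge to force a logarithm comes from
\citet{LS} and \citet{Ser}. Caps cut off by single units are used in the lower
bounds of \citet{Liang}. The convex hull argument for linear estimators is
standard \citep[see][]{HS}, and radial bumps are written as averages of ridges
by \citet{Ongie}. Our smoothness classes imitate those of \citet{CZ}, with
networks replacing polynomials. The selector follows \citet{Lepski}, as do
those of \citet{KG} and \citet{BS}.

\subsection{Our Contributions}

\begin{table}[ht]
\centering
\caption{Exponent of $1/n$ in the pointwise risk on a fixed smooth manifold.
Here $\alpha_\infty=(5q-4)/(2q-4)$, which is infinite for $q=2$. The last four
rows concern the classes of Definition~\ref{def:class}. Shallow networks have
fixed width at least three, and deeper ones have at least $q+1$ first-layer
units.}\label{tab:rates}
\medskip\small
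\begin{tabular}{llcl}
\toprule
setting & smoothness & exponent & matching lower bound\\
\midrule
\citet{BS} & $\alpha\le1$ & $\frac{2\alpha}{2\alpha+q}$ & up to logarithms\\[4pt]
one hidden layer & $1<\alpha\le\alpha_\infty$
 & $\frac{2(2\alpha+1)}{3(2\alpha+q)}$ & including the logarithm\\[4pt]
one hidden layer & $\alpha>\alpha_\infty$ & $\frac4{4+q}$
 & on spheres, up to a logarithm\\[4pt]
two or more hidden layers & $\alpha\ge1$ & $\frac2{2+q}$ & up to constants\\[4pt]
one hidden layer, linear estimators & $\alpha\ge1$ & $\frac2{2+q}$
 & up to constants\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} collects the rates. We prove the following.
\begin{enumerate}
\item A sharp inequality between the value of a shallow ReLU network at a point
of a $C^\beta$ manifold and its mean square nearby
(Theorem~\ref{thm:transfer}).
\item Faster rates for the unchanged estimator of \citet{BS}, and lower bounds
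for all estimators. Together they also give the worst-case exponent over
$C^\beta$ manifolds (Theorem~\ref{thm:minimax}).
\item That neither deeper classes nor linear estimators admit any gain
(Theorem~\ref{thm:nogain}). In particular, on these classes the shallow local
network beats local polynomials with any nonrandom bandwidth by a power of $n$.
\item Adaptation to $\alpha$ at no further cost in rate
(Theorem~\ref{thm:adaptive}).
\end{enumerate}

Our classes are defined by network approximation. We do not determine the
exact risk of the local network on classical H\"older balls with $\alpha>1$.
Its upper bounds are for exact least squares at a fixed width, and their
constants are not explicit. A logarithmic gap remains in the third row of the
table. The appendices contain all proofs.

\section{The Localized Estimator and Network Smoothness}

Write $B(x,r)$ for the closed Euclidean ball. Fix an integer $\beta\ge2$ and
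constants $0<r_0\le1$, $\kappa>0$ and $0<p_0\le p_1$.

\begin{assumption}[The design class $\D_\beta$]\label{ass:design}
There is a $q$-dimensional subspace $T\subset\R^d$, with centred balls
$U_r=\{u\in T:\|u\|\le r\}$, and a $C^\beta$ map $\phi:U_{r_0}\to T^\perp$ with
\[
\phi(0)=0,\quad D\phi(0)=0,\quad \|D\phi\|\le\tfrac12,\quad
\|D^j\phi\|\le\kappa\quad(2\le j\le\beta).
\]
With $\Psi(u)=x+u+\phi(u)$, every Borel set $E\subset B(x,r_0)$ satisfies
\[
p_0\vol(\Psi^{-1}E)\le\mu(E)\le p_1\vol(\Psi^{-1}E).
\]
\end{assumption}

Call $\mu$ a \emph{smooth design} if it has a density bounded above and below
on a compact $C^\infty$ submanifold without boundary. This is the setting of
\citet{BS}. For small $r_0$, a smooth design belongs to $\D_\beta$ for every
$\beta$, with $\kappa$ depending on $\beta$. The class $\D_2$ bounds only the
curvature. Since $\|u\|\le\|\Psi(u)-x\|\le2\|u\|$, every $\mu\in\D_\beta$
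satisfies
\begin{equation}\label{eq:mass}
c_0r^q\le\mu(B(x,r))\le c_1r^q,\qquad0<r\le r_0,
\end{equation}
with $c_0,c_1>0$ depending only on $q,p_0,p_1$. Let $\mu_r$ be $\mu$
conditioned on $B(x,r)$, and let $\|\cdot\|_r$ be the norm of $L_2(\mu_r)$.

Fix $F,K>0$. The one-hidden-layer class of \citet{BS}, with width $m$ and no
sparsity restriction, is the set $\Sm$ of functions
\[
g(z)=a_0+\sum_{i=1}^ma_i\varrho(w_i^\top z+b_i)
\]
that have all parameters in $[-1,1]$ and are $K$-Lipschitz and bounded by $F$
on $[0,1]^d$. Let $N_k(x)$ index the $k$ nearest neighbours of $x$, with ties
broken by index. The estimator is
\[
\hat f_k(x)=\hat g_k(x),\qquad
\hat g_k\in\arg\min_{g\in\Sm}\sum_{i\in N_k(x)}\{Y_i-g(X_i)\}^2,
\]
for any measurable choice of minimiser. For $k<n$, let $R_k$ be the distance
from $x$ to its $(k+1)$th nearest neighbour.

\begin{definition}[Network smoothness]\label{def:class}
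Let $\F$ be a network class and $\alpha,L_0>0$. The class $\N^\alpha(\F)$
consists of the measurable $f$ on the support of $\mu$ that are bounded by $F$,
are continuous at $x$, and satisfy
\[
\inf_{g\in\F}\|f-g\|_r\le L_0r^\alpha\qquad\text{for all }0<r\le r_0.
\]
Its minimax risk, with $\mu$ known to the estimator, is
\[
\mathcal R_n(\alpha,\F,\mu)=\inf_{\tilde f}\sup_{f_0\in\N^\alpha(\F)}
\E|\tilde f-f_0(x)|^2.
\]
\end{definition}

The condition bounds the population version of the approximation term in the
oracle inequality of \citet{BS}. For $\alpha\le1$, $\N^\alpha(\Sm)$ contains
their H\"older class, and for every $\alpha$ it contains $\Sm$. It also contains
functions with curved creases. For instance, let $m\ge3$ and let $f_1,f_2$ have
small enough $C^2$ norm. Linearising both at $x$ shows that
$\max\{f_1,f_2\}\in\N^2(\Sm)$, although this function need not be
differentiable at $x$.

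Unless stated otherwise, constants may depend on $d,q,m,F,K,\sigma,\alpha,L_0$
and the parameters of $\D_\beta$. Risk bounds hold for all sufficiently large
$n$.

\section{Rate Optimal Results: Network Smoothness}\label{sec:rate}

The results involve an effective dimension and a critical smoothness,
\[
q_\beta=\max\Big\{\frac q2,\ 1+\frac{q-1}\beta\Big\},\qquad
\alpha_\beta=\frac{3q-2-q_\beta}{2(q_\beta-1)}
=\min\Big\{\alpha_\infty,\ \frac{3\beta-1}2\Big\}.
\]
Put $\bar\alpha=\min\{\alpha,\alpha_\beta\}$ and
\[
\gamma(\alpha)=\min\Big\{\frac{2\alpha}{2\alpha+q},\
\frac{2(2\alpha+1)}{3(2\alpha+q)}\Big\},\qquad
\omega(r,t)=t^{1/2}+(rt)^{1/3}.
\]
The function $\gamma$ is strictly increasing, and its second branch applies for
$\alpha\ge1$. Moreover, $\gamma(1)=2/(2+q)$ and
$\gamma(\alpha_\beta)=2/(2+q_\beta)$.

\subsection{From mean square error to error at the query point}

For a difference $g$ of two $K$-Lipschitz functions,
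\begin{equation}\label{eq:lip}
|g(x)|\le\|g\|_r+2Kr.
\end{equation}
\citet{BS} use an empirical form of this inequality, and its last term cannot
be reduced by better approximation. For one hidden layer it can be replaced by
the following.

\begin{theorem}[Transfer inequality on a manifold]\label{thm:transfer}
There is a constant $C$ such that, for all $\mu\in\D_\beta$, $0<r\le r_0$ and
$g\in\Sm-\Sm$,
\begin{equation}\label{eq:transfer}
|g(x)|\le C\Big\{\|g\|_r+\big(r\|g\|_r^2\big)^{1/3}
+\big(r^q\|g\|_r^2\big)^{1/(2+q_\beta)}\Big\}.
\end{equation}
Consequently,
\begin{equation}\label{eq:transfer2}
|g(x)|\le2C\,\omega\big(r,\ \|g\|_r^2+r^{2\alpha_\beta}\big).
\end{equation}
\end{theorem}

The first term in \eqref{eq:transfer} accounts for an error spread over the
ball, and the second for a ridge crossing it. The third accounts for a cap, or
for a ridge shortened by the roughness of the manifold. The examples behind
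Proposition~\ref{prop:lower} show that these shapes occur. By
\eqref{eq:transfer2}, the geometry acts like an additional approximation error
of order $r^{\alpha_\beta}$.

The proof looks at the steepest crease. If another steep crease follows it
closely, the two can be merged and the number of units falls. Otherwise a large
part of it is isolated, and the kink keeps $g$ away from zero on a tube whose
volume can be bounded below.

\subsection{Pointwise risk of the localized estimator}

\begin{proposition}[Pointwise error bound]\label{prop:error}
Let $\mu\in\D_\beta$, $f_0\in\N^\alpha(\Sm)$ and $1\le k<n$. With probability
at least $1-4n^{-2}$, either $R_k>r_0$ or
\[
|\hat f_k(x)-f_0(x)|\le C_1\,\omega\Big(R_k,\frac{\log n}k\Big)
+C_2\,\omega\big(R_k,R_k^{2\bar\alpha}\big).
\]
Here $C_2\ge1$, and $C_1$ does not depend on $\alpha$ or $L_0$.
\end{proposition}

Since $R_k$ is of order $(k/n)^{1/q}$, the two terms balance at
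\[
k^\circ=(\log n)^{q/(2\bar\alpha+q)}\,n^{2\bar\alpha/(2\bar\alpha+q)}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
For fixed $m\ge1$ and $\alpha>0$, and $k\asymp k^\circ$,
\[
\sup_{\mu\in\D_\beta}\ \sup_{f_0\in\N^\alpha(\Sm)}
\E|\hat f_k(x)-f_0(x)|^2\lesssim
\Big(\frac{\log n}n\Big)^{\gamma(\bar\alpha)}.
\]
\end{theorem}

For $\alpha\le1$ this is the rate of \citet{BS}. For every $\alpha>1$ it is
faster than their best rate by a power of $n$.

\subsection{Minimax lower bounds}

Call $x$ \emph{elliptic} if the Hessian of $\nu^\top\phi$ at zero is positive
definite for some unit vector $\nu\in T^\perp$. Every point of a sphere is
elliptic. When the worst case over $\D_\beta$ is considered, we assume
\begin{equation}\label{eq:room}
d>q,\qquad B(x,r_0)\subset(0,1)^d,\qquad p_0\vol(U_{r_0})\le1.
\end{equation}
Then every $\phi$ allowed by Assumption~\ref{ass:design} carries a design in
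$\D_\beta$: use density $p_0$ in the chart and put the remaining mass outside
$B(x,r_0)$.

\begin{proposition}[Three lower bounds]\label{prop:lower}
Let $\alpha>1$.
\begin{enumerate}
\item[(a)] If $m\ge3$, then
$\mathcal R_n(\alpha,\Sm,\mu)\gtrsim(\log n/n)^{\gamma(\alpha)}$ for every
$\mu\in\D_\beta$.
\item[(b)] If $m\ge1$ and $x$ is elliptic for $\mu\in\D_\beta$, then
$\mathcal R_n(\alpha,\Sm,\mu)\gtrsim n^{-4/(4+q)}$, with a constant depending
on $\mu$. For a smooth design on a sphere, the same bound holds with $f_0$
restricted to $\mathcal S_1$.
\item[(c)] If $m\ge6$ and \eqref{eq:room} holds, then
$\sup_{\mu\in\D_\beta}\mathcal R_n(\alpha,\Sm,\mu)\gtrsim
(\log n/n)^{2/\{3+(q-1)/\beta\}}$.
\end{enumerate}
\end{proposition}

The alternatives are a ridge of unknown orientation in (a) and a cap in (b).
In (c) they are two ridges that cancel except on a small dent in the manifold.
The dent depends on $n$.

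\begin{theorem}[Minimax rates for one hidden layer]\label{thm:minimax}
Let $1<\alpha<\infty$ and fix $m\ge3$.
\begin{enumerate}
\item[(i)] If $\mu$ is a smooth design and $\alpha\le\alpha_\infty$, then
\[
\mathcal R_n(\alpha,\Sm,\mu)\asymp
(\log n/n)^{\frac{2(2\alpha+1)}{3(2\alpha+q)}}.
\]
\item[(ii)] If $\mu$ is a smooth design, $q\ge3$ and $\alpha>\alpha_\infty$,
then $\mathcal R_n(\alpha,\Sm,\mu)\lesssim(\log n/n)^{4/(4+q)}$. If $x$ is
elliptic, then also $\mathcal R_n(\alpha,\Sm,\mu)\gtrsim n^{-4/(4+q)}$.
\item[(iii)] If $m\ge6$ and \eqref{eq:room} holds, then
\[
n^{-\gamma(\bar\alpha)}\lesssim
\sup_{\mu\in\D_\beta}\mathcal R_n(\alpha,\Sm,\mu)
\lesssim(\log n/n)^{\gamma(\bar\alpha)}.
\]
The right side is the exact order if $\alpha\le\alpha_\beta$ or
$q_\beta=1+(q-1)/\beta$.
\end{enumerate}
All upper bounds are attained by $\hat f_k(x)$ for a suitable $k$.
\end{theorem}

Take $q=3$, the intrinsic dimension in the manifold experiments of \citet{BS}.
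The exponent is $2/5$ at $\alpha=1$ and $10/21$ at $\alpha=2$. It reaches $4/7$
at $\alpha=11/2$, and at an elliptic point it rises no further. If only the
curvature is controlled, part (iii) with $\beta=2$ shows that in every
dimension the gain stops at $\alpha=5/2$. The exact worst-case rate is then
$(\log n/n)^{4/(5+q)}$.

\subsection{What do deeper networks and linear estimators achieve?}

An estimator is \emph{linear} if it has the form
$\sum_il_i(X_1,\ldots,X_n)Y_i$. This includes local polynomials of any degree
whose bandwidth does not depend on the responses.

\begin{theorem}[No gain over the Lipschitz rate]\label{thm:nogain}
Let $\mu\in\D_2$ and $\alpha\ge1$.
\begin{enumerate}
\item[(i)] Let $\F$ be a class of \citet{BS} with $L\ge2$ hidden layers, at
least $q+1$ units in the first, and at least $(q+1)(d+2)+L$ nonzero parameters
allowed. The architecture may depend on $n$. Then
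$\mathcal R_n(\alpha,\F,\mu)\asymp n^{-2/(2+q)}$.
\item[(ii)] For $m\ge1$, the minimax risk over $\N^\alpha(\Sm)$ among linear
estimators has order $n^{-2/(2+q)}$.
\end{enumerate}
In both cases a nearest-neighbour average attains the rate.
\end{theorem}

For the deeper architectures, therefore, a local approximation rate alone
cannot improve the exponent of \citet{BS}, however fast that rate is. Any
improvement must use more information about $f_0$.

\section{Locally adaptive estimation}\label{sec:adaptive}

The size $k^\circ$ depends on $\alpha$, $q$ and $\beta$. The stochastic term in
Proposition~\ref{prop:error}, however, is observable up to a constant. Let
$\mathcal K_n$ be the set of powers of two below $n$. For $\xi>0$ put
\[
\tau_k=\xi\Big\{\Big(\frac{\log n}k\Big)^{1/2}
+\Big(\frac{R_k\log n}k\Big)^{1/3}\Big\},
\]
and select
\[
\hat k=\max\big\{k\in\mathcal K_n:\ |\hat f_k(x)-\hat f_j(x)|\le\tau_k+\tau_j
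\text{ for all }j\in\mathcal K_n,\ j\le k\big\}.
\]
The first term of $\tau_k$ has the order of the threshold of \citet{BS}. The
second allows for a ridge through $x$ that is fitted to noise.

\begin{theorem}[Adaptive pointwise rate]\label{thm:adaptive}
Fix $m\ge1$ and $\xi\ge C_1+1$. For every $\alpha,L_0>0$,
\[
\sup_{\mu\in\D_\beta}\ \sup_{f_0\in\N^\alpha(\Sm)}
\E|\hat f_{\hat k}(x)-f_0(x)|^2\lesssim
\Big(\frac{\log n}n\Big)^{\gamma(\bar\alpha)}.
\]
\end{theorem}

The rule does not use $\alpha$ or $L_0$. The dimension and the geometry enter
only through the requirement that $\xi$ be large enough. In the range of
Theorem~\ref{thm:minimax}(i) the logarithm is already part of the minimax rate,
so adaptation costs only a constant.

\begin{thebibliography}{99}\small
\bibitem[Banerjee and Sarkar(2026)]{BS} Banerjee, B. and Sarkar, S. (2026).
Training neural networks to be locally adaptive. arXiv:2611.22198.
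\bibitem[Calder\'on and Zygmund(1961)]{CZ} Calder\'on, A.~P. and Zygmund, A.
(1961). Local properties of solutions of elliptic partial differential
equations. \emph{Studia Math.} 20, 171--225.
\bibitem[Chui et~al.(1994)]{CLM} Chui, C.~K., Li, X. and Mhaskar, H.~N. (1994).
Neural networks for localized approximation. \emph{Math. Comp.} 63, 607--623.
\bibitem[Ding et~al.(2026)]{Ding} Ding, Y., Li, R., Liu, J. and Xue, L. (2026).
Mitigating the curse of dimensionality in uniform convergence of deep neural
networks via smooth activations. arXiv:2606.05599.
\bibitem[Hayakawa and Suzuki(2020)]{HS} Hayakawa, S. and Suzuki, T. (2020). On
the minimax optimality and superiority of deep neural network learning over
sparse parameter spaces. \emph{Neural Networks} 123, 343--361.
\bibitem[Juditsky et~al.(2009)]{JLT} Juditsky, A.~B., Lepski, O.~V. and
Tsybakov, A.~B. (2009). Nonparametric estimation of composite functions.
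\emph{Ann. Statist.} 37, 1360--1404.
\bibitem[Kaufmann and Reiss(1992)]{KR} Kaufmann, E. and Reiss, R.-D. (1992). On
conditional distributions of nearest neighbors. \emph{J. Multivariate Anal.}
42, 67--76.
\bibitem[Kpotufe and Garg(2013)]{KG} Kpotufe, S. and Garg, V. (2013).
Adaptivity to local smoothness and dimension in kernel regression.
\emph{NeurIPS}.
\bibitem[Lepski and Serdyukova(2014)]{LS} Lepski, O. and Serdyukova, N. (2014).
Adaptive estimation under single-index constraint in a regression model.
\emph{Ann. Statist.} 42, 1--28.
\bibitem[Lepskii(1990)]{Lepski} Lepskii, O.~V. (1990). On a problem of adaptive
estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\bibitem[Liang et~al.(2025)]{Liang} Liang, T., Qiao, D., Wang, Y.-X. and Parhi,
R. (2025). Stable minima of ReLU neural networks suffer from the curse of
dimensionality: the neural shattering phenomenon. \emph{NeurIPS}.
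\bibitem[Ongie et~al.(2020)]{Ongie} Ongie, G., Willett, R., Soudry, D. and
Srebro, N. (2020). A function space view of bounded norm infinite width ReLU
nets: the multivariate case. \emph{ICLR}.
\bibitem[Parhi and Nowak(2023)]{PN} Parhi, R. and Nowak, R.~D. (2023).
Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE
Trans. Inform. Theory} 69, 1125--1140.
\bibitem[Peng(2026)]{Peng} Peng, J. (2026). Sup-norm convergence rates of
nonparametric least squares estimators via local perturbations.
arXiv:2612.09358.
\bibitem[Schmidt-Hieber(2020)]{SH} Schmidt-Hieber, J. (2020). Nonparametric
regression using deep neural networks with ReLU activation function.
\emph{Ann. Statist.} 48, 1875--1897.
\bibitem[Schmidt-Hieber and Zamolodtchikov(2024)]{SZ} Schmidt-Hieber, J. and
Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least
squares estimator with applications to transfer learning. \emph{Bernoulli} 30,
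1845--1877.
\bibitem[Serdyukova(2026)]{Ser} Serdyukova, N. (2026). Pointwise minimax lower
bounds under a multi-index constraint: the price of an unknown orientation.
arXiv:2610.19208.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A.~B. (2009). \emph{Introduction to
Nonparametric Estimation}. Springer.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:rate}}

\subsection{The transfer inequality}

Identify $T$ with $\R^q$. Merging two units need not produce a unit, so we work
with a larger family. A continuous function $h$ on a ball is a \emph{fold} with
\emph{carrier} $P$ if $P$ is $C^\beta$ and $|h|=|P|$. Folds have two elementary
properties.
\begin{enumerate}
\item[(F1)] On a connected set where $P$ has no zero, $h=P$ or $h=-P$.
\item[(F2)] If $\|\nabla P\|\le\lambda$ on a segment $[u,v]$, then
$|h(u)-h(v)|\le\lambda\|u-v\|$.
\end{enumerate}
The first holds because $h/P$ is continuous with values $\pm1$. It gives the
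second when $P$ has no zero on the segment. If $P$ has a zero there, then
$|h(u)-h(v)|\le|P(u)|+|P(v)|\le\lambda\|u-v\|$.

\begin{lemma}\label{lem:folds}
For $m\ge0$ and $A\ge1$ there is $c=c(m,A)>0$, depending also on $q$ and
$\beta$, with the following property. Let $0<\eps\le1$, $\sqrt\eps\le s\le1$
and $r>0$. On $U_r$ let $G=P_0+h_1+\dots+h_m$, where $P_0$ is $C^\beta$ and
$h_i$ is a fold with carrier $P_i$. Suppose that $|G(0)|\ge\eps/A$ and
\begin{equation}\label{eq:hyp}
\|\nabla P_i(0)\|\le As\quad(i\ge1),\qquad
\sup_{U_r}\|D^jP_i\|\le As^{2-j}\quad(i\ge0,\ 2\le j\le\beta).
\end{equation}
Then
\begin{equation}\label{eq:volume}
\vol\{u\in U_r:|G(u)|\ge c\eps\}\ge c\,V(r,s),\qquad
V(r,s)=\min\Big\{r^q,\ \frac{\eps r^{q-1}}s,\ \eps^{q_\beta}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $m$. Steps 1 and 2 do not use the induction hypothesis and
settle $m=0$. If the lemma fails for $(m,A)$, there is a sequence of instances
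violating \eqref{eq:volume} with $c\to0$. We suppress its index and pass to
subsequences freely. All limits refer to this sequence. To reach a
contradiction, it suffices to prove \eqref{eq:volume} with some fixed $c>0$
along a subsequence. Note that $V(\delta r,s)\ge\delta^qV(r,s)$ for
$0<\delta\le1$.

\medskip\noindent\emph{Step 1: normalisation.}
Put $\ell(s)=s^{1-2/\beta}\eps^{1/\beta}$. For $s\in[\sqrt\eps,1]$ we have
$\sqrt\eps\le\ell(s)\le s$. The quantity $\eps\ell(s)^{q-1}/s$ is monotone in
$s$, with endpoint values $\eps^{q/2}$ and $\eps^{1+(q-1)/\beta}$. Hence
$V(\ell(s),s)=\eps^{q_\beta}$.

Replace $s$ by $\max\{\sqrt\eps,A^{-1}\max_{i\ge1}\|\nabla P_i(0)\|\}$, which
is no larger, and then replace $r$ by $\min\{r,\ell(s)\}$. The hypotheses
persist and $V$ does not decrease, so we still have counterexamples. Now
\begin{equation}\label{eq:normal}
r\le\ell(s)\le s,\qquad\sup_{U_r}\|\nabla P_i\|\le2As\quad(i\ge1).
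\end{equation}

\noindent\emph{Step 2: the case $sr=O(\eps)$.}
This includes $m=0$, when $s=\sqrt\eps$. By (F2) and \eqref{eq:normal}, for
$u\in U_{\delta r}$,
\[
|G(u)-G(0)-\nabla P_0(0)^\top u|\le(2m+1)A\delta sr.
\]
For a small fixed $\delta$ this is at most $\eps/(2A)$. On half of
$U_{\delta r}$ we have $G(0)\nabla P_0(0)^\top u\ge0$, and there
$|G|\ge\eps/(2A)$. This half-ball has volume of order $r^q\ge V(r,s)$, as
required.

\medskip\noindent\emph{Step 3: the creases when $sr/\eps\to\infty$.}
Now $s^2/\eps\to\infty$, and $r/s\le(\eps/s^2)^{1/\beta}\to0$. Hence, for each
$i\ge1$, $\nabla P_i/s$ converges uniformly on $U_r$ to a constant vector
$\theta_i$. Call $i$ \emph{steep} if $\theta_i\ne0$. By Step 1, some $\theta_i$
has norm $A$. After relabelling and a rotation, $\theta_1=(0,\ldots,0,A)$.

Suppose that along a subsequence some $h_i$ equals $\pm P_i$ on $U_{\delta r}$,
with $\delta>0$ fixed. We add it to $P_0$, apply the induction hypothesis with
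$2A$ and radius $\delta r$, and are done. So assume this does not happen. Then
(F1) and \eqref{eq:normal} force $P_i(0)=o(sr)$, whence
\begin{equation}\label{eq:linear}
P_i(ru)/(sr)\to\theta_i^\top u\quad\text{uniformly on }U_1\qquad(i\ge1).
\end{equation}

For steep $i$, consider the centred cylinder with axis $\theta_i$, radius $r/2$
and half-height $r/2$. It lies between $U_{r/2}$ and $U_r$. Eventually $P_i$ is
strictly increasing in the axial direction, positive on the top face and
negative on the bottom face. Thus $\{P_i>0\}$ and $\{P_i<0\}$ are connected
within the cylinder. By (F1), $h_i$ is $\pm P_i$ or $\pm|P_i|$ there. The first
possibility has been excluded, so
\[
h_i=\iota_i|P_i|\ \text{ on }U_{r/2},\qquad\iota_i\in\{-1,1\},
\qquad\text{for every steep }i.
\]

Write $u=(v,t)\in\R^{q-1}\times\R$. In its cylinder, the zero set of $P_1$ is a
graph $t=\zeta(v)$ over $\|v\|\le r/2$, and $\sup|\zeta|=o(r)$ by
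\eqref{eq:linear}. Let $Q_i(v)=P_i(v,\zeta(v))$ for $i\ge2$. The rescaled
carriers $s^{-2}P_i(s\,\cdot)$, $i\ge1$, have derivatives of orders
$1,\ldots,\beta$ bounded by $2A$. For $i=1$ the last partial derivative is
eventually at least $1/2$. Implicit differentiation, followed by scaling back,
gives
\begin{equation}\label{eq:trace}
\|D^jQ_i\|\le A_1s^{2-j}\qquad(1\le j\le\beta),
\end{equation}
where $A_1$ depends only on $A,q,\beta$.

Let $M_i=\max\{\eps,\sup_{\|v\|\le r/4}|Q_i(v)|\}$. On $\|y\|\le1/4$ the
functions $y\mapsto Q_i(ry)/M_i$ are bounded by one. Since $r\le\ell(s)$, their
derivatives of order $\beta$ are bounded by $A_1\eps/M_i\le A_1$. Their Taylor
polynomials of degree $\beta-1$ at zero are therefore bounded, and so have
bounded coefficients. It follows that the functions are uniformly Lipschitz.
Along a subsequence they converge uniformly to continuous limits $\Phi_i$.

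We may assume that each $M_i/\eps$ is bounded or tends to infinity. In the
second case the Taylor remainder tends to zero, so $\Phi_i$ is a polynomial of
sup norm one.

\medskip\noindent\emph{Step 4: merging two creases.}
Suppose that a steep index other than $1$, say $2$, has $M_2=O(\eps)$ and
$\Phi_2(0)=0$. By \eqref{eq:linear}, $Q_2(ry)/(sr)\to\theta_2^\top(y,0)$. This
limit is zero because $\eps=o(sr)$. So $\theta_2$ is a nonzero multiple of
$\theta_1$. Replacing $P_2$ by $-P_2$ if necessary, we take the multiple to be
positive.

The function $\tilde P_2(v,t)=P_2(v,t)-Q_2(v)$ is strictly increasing in $t$
and vanishes at $t=\zeta(v)$. It therefore has the same sign as $P_1$. Hence
$\iota_1|P_1|+\iota_2|\tilde P_2|$ is a single fold on $U_{r/2}$, with carrier
$\iota_1P_1+\iota_2\tilde P_2$. By \eqref{eq:trace}, this carrier satisfies
\eqref{eq:hyp} with $A'=2A+A_1$. Let $\tilde G$ be obtained from $G$ by
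substituting this fold for $h_1+h_2$. Then $|\tilde G(v,t)-G(v,t)|\le|Q_2(v)|$.

Put $c'=\min\{c(m-1,A'),1/A\}$. This constant does not depend on the radius.
Since $\Phi_2(0)=0$ and $M_2=O(\eps)$, we can now fix $\delta\in(0,1/4]$ such
that eventually $|\tilde G-G|\le c'\eps/2$ on $U_{\delta r}$. In particular,
$|\tilde G(0)|\ge\eps/A'$. The induction hypothesis for $\tilde G$ on
$U_{\delta r}$ gives
\[
\vol\{u\in U_r:|G(u)|\ge c'\eps/2\}\ge c'\delta^qV(r,s),
\]
as required.

\medskip\noindent\emph{Step 5: an isolated crease.}
In the remaining case, for every steep $i\ne1$, either $\Phi_i(0)\ne0$ or
$\Phi_i$ is a nonzero polynomial. Limits of the first kind have no zero near
the origin, and those of the second kind have nowhere dense zero sets. So there
are a fixed ball $J\subset\{\|y\|\le1/4\}$ of positive radius and a fixed $b>0$
such that eventually
\[
|Q_i(v)|\ge b\eps\qquad\text{for all }v\in rJ\text{ and all steep }i\ne1.
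\]
Put $t_0=b\eps/(4As)$. Then $t_0=o(r)$ and $t_0^2=o(\eps)$. For $v\in rJ$
consider the segment $(v,\zeta(v)+t_0\tau)$, $-1\le\tau\le1$, which lies in
$U_{r/2}$. The following hold on it, uniformly in $v$.
\begin{itemize}
\item For steep $i\ne1$, \eqref{eq:normal} gives $|P_i|\ge b\eps/2$, so
$h_i=\pm P_i$. These folds, and also $P_0$, are affine in $\tau$ up to
$O(t_0^2)=o(\eps)$.
\item By (F2), each fold that is not steep is constant up to
$o(st_0)=o(\eps)$.
\item The first fold equals $\iota_1Ast_0|\tau|+o(\eps)$.
\end{itemize}
Thus, for some affine function $L_v$,
\[
G(v,\zeta(v)+t_0\tau)=\iota_1\frac{b\eps}4\{|\tau|-L_v(\tau)\}+o(\eps).
\]
On one of $[-1,0]$ and $[0,1]$, the expression in braces has slope at least one
in absolute value. Its absolute value is therefore at least $1/4$ on a set of
length at least $1/2$. By Fubini's theorem, $|G|\ge b\eps/20$ on a set of
volume at least $\vol(rJ)\,t_0/2$. This is of order
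$\eps r^{q-1}/s\ge V(r,s)$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Assume $g(x)\ne0$ and put $\eps=|g(x)|/(2F)\le1$. Since
$\varrho(t)=(t+|t|)/2$, the function $G=g\circ\Psi$ is a $C^\beta$ function
plus $2m$ folds, with carriers $a_i(w_i^\top\Psi+b_i)/2$. The parameters are
bounded, so Lemma~\ref{lem:folds} applies on $U_{r/2}$ with $s=1$ and a fixed
$A$. As $\Psi(U_{r/2})\subset B(x,r)$,
\[
c_1r^q\|g\|_r^2\ge p_0\int_{U_{r/2}}G^2
\gtrsim\min\{\eps^2r^q,\ \eps^3r^{q-1},\ \eps^{2+q_\beta}\}.
\]
Solving for $\eps$ gives \eqref{eq:transfer}. With
$\lambda=3/(2+q_\beta)\in(0,1)$, the definition of $\alpha_\beta$ gives
\[
(r^qt)^{1/(2+q_\beta)}
=\{r\,t^\lambda(r^{2\alpha_\beta})^{1-\lambda}\}^{1/3}
\le\{r(t+r^{2\alpha_\beta})\}^{1/3},
\]
and \eqref{eq:transfer2} follows.
\end{proof}

\subsection{The upper bound}

We use two facts about neighbours. First, $\|\Psi(u)-x\|$ increases strictly
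along rays, so spheres about $x$ of radius at most $r_0$ are $\mu$-null.
Consequently, given $R_k=r\le r_0$, the $k$ nearest covariates, listed by their
original indices, are independent with law $\mu_r$ \citep{KR}.

Second, put $\bar r_k=(2k/(c_0n))^{1/q}$. If $\bar r_k\le r_0$, the number of
observations in $B(x,\bar r_k)$ is binomial with mean at least $2k$. Chernoff's
bound gives
\begin{equation}\label{eq:radius}
\P(R_k>\bar r_k)\le e^{-k/4}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
For $r\le r_0$ choose $g_r\in\Sm$ with $\|g_r-f_0\|_r\le2L_0r^\alpha$.

\medskip\noindent\emph{Step 1: bias at the query point.}
By \eqref{eq:mass}, $\|g_r-g_{r/2}\|_{r/2}\lesssim r^\alpha$. Hence
\eqref{eq:transfer2} gives
$|g_r(x)-g_{r/2}(x)|\lesssim\omega(r,r^{2\bar\alpha})$. Also,
\[
|g_r(x)-f_0(x)|\le Kr+2L_0r^\alpha+\|f_0-f_0(x)\|_r\to0\qquad(r\to0),
\]
by continuity of $f_0$ at $x$. Summing a geometric series over the radii
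$2^{-j}r$ yields
\begin{equation}\label{eq:bias}
|g_r(x)-f_0(x)|\lesssim\omega(r,r^{2\bar\alpha}).
\end{equation}

\noindent\emph{Step 2: mean square error.}
Condition on $R_k=r\le r_0$. For $g\in\Sm$ write $\Delta=g-f_0$, so that
$|\Delta|\le2F$. The fit $\hat g_k$ minimises
\[
Z(g)=\sum_{i\in N_k(x)}\{\Delta(X_i)^2-2\sigma W_i\Delta(X_i)\}.
\]
Let $\lambda=\min\{1/(4\sigma^2),1/(8F^2)\}$. Integrating out the noise gives
\[
\E e^{\pm\lambda Z(g)}
=\Big(\int e^{(\pm\lambda+2\sigma^2\lambda^2)\Delta^2}d\mu_r\Big)^k.
\]
Since $e^{-t}\le1-t/2$ and $e^t\le1+2t$ on $[0,1]$,
\[
\E e^{-\lambda Z(g)}\le e^{-k\lambda\|\Delta\|_r^2/4},\qquad
\E e^{\lambda Z(g)}\le e^{4k\lambda\|\Delta\|_r^2}.
\]
The class $\Sm$ is a Lipschitz image of a bounded set of fixed dimension. It
therefore has a sup-norm $1/n$-net $\mathcal G\subset\Sm$ with
$\log|\mathcal G|\lesssim\log n$. By Markov's inequality and a union bound, the
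following hold together with probability at least $1-4n^{-2}$:
\begin{gather*}
Z(g)\ge\tfrac k4\|g-f_0\|_r^2-\lambda^{-1}\log(n^2|\mathcal G|)
\quad\text{for all }g\in\mathcal G,\\
Z(g_r)\le4k\|g_r-f_0\|_r^2+2\lambda^{-1}\log n,\qquad
\max_{i\le n}|W_i|\le\sqrt{6\log n}.
\end{gather*}
The net point $g$ nearest to $\hat g_k$ satisfies
$Z(g)\le Z(g_r)+4F+2\sigma\max_i|W_i|$. Hence
\[
\|\hat g_k-g_r\|_r^2\le C\big(L_0^2r^{2\alpha}+k^{-1}\log n\big),
\]
with $C$ independent of $\alpha$ and $L_0$. Apply \eqref{eq:transfer2} to
$\hat g_k-g_r$, use subadditivity of $\omega(r,\cdot)$, and add
\eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $k\asymp k^\circ$ we have $\bar r_k\asymp(\log n/n)^{1/(2\bar\alpha+q)}$
and $k^{-1}\log n\asymp\bar r_k^{2\bar\alpha}$. Use
Proposition~\ref{prop:error} and \eqref{eq:radius}. Outside an event of
probability $4n^{-2}+e^{-k/4}$, the squared error is at most a constant times
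\[
\omega(\bar r_k,\bar r_k^{2\bar\alpha})^2
\asymp\bar r_k^{2\bar\alpha}+\bar r_k^{2(2\bar\alpha+1)/3}
\asymp(\log n/n)^{\gamma(\bar\alpha)}.
\]
On the exceptional event it is at most $4F^2$.
\end{proof}

\subsection{The lower bounds}

Let $\P_f$ denote the law of the sample when $f_0=f$. We use Le Cam's method in
the following form \citep[Chapter~2]{Tsy}. If $\bar\P$ is a mixture of laws
$\P_f$ with $f(x)=a$, every estimator has risk at least
\begin{equation}\label{eq:lecam}
a^2\{1-\operatorname{TV}(\P_0,\bar\P)\}/8
\end{equation}
at zero or at one of these $f$. For a single $f$, Pinsker's inequality gives
$\operatorname{TV}(\P_0,\P_f)^2\le n\int f^2d\mu/(4\sigma^2)$.

Each network below carries a small constant factor $\eta\in(0,1)$. By positive
homogeneity of $\varrho$, this factor can be distributed over the layers. For
small $\eta$, all parameters then lie in $[-1,1]$ and the bounds $F$ and $K$
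are respected.

For $R\le r_0$ let $\chi_R(z)=\min\{1,\varrho(2-2\|z-x\|/R)\}$. This cutoff
equals one on $B(x,R/2)$ and zero outside $B(x,R)$. If $g\in\F$, then
\begin{equation}\label{eq:member}
\int(g\chi_R)^2d\mu\le c_0L_0^2(R/2)^{2\alpha+q}
\quad\Longrightarrow\quad g\chi_R\in\N^\alpha(\F).
\end{equation}
Indeed, approximate by $g$ when $r\le R/2$. When $r>R/2$, approximate by zero
and use \eqref{eq:mass}. Finally, write
\[
\Lambda_\eps(t)=\varrho(\eps-|t|)=\varrho(t+\eps)-2\varrho(t)+\varrho(t-\eps).
\]

\begin{lemma}\label{lem:rotate}
Let $\mu\in\D_\beta$, $R\le r_0$, $n\eps^3R^{q-1}=\log n$ and
$\eps/R\le n^{-b}$, with $b>0$ fixed. For unit vectors $w\in T$ put
$S_w=\{u\in U_R:|w^\top u|\le2\eps\}$. Suppose that $|f_w|\le\eta\eps$, and
that $f_w$ vanishes $\mu$-almost everywhere outside $\Psi(S_w)\cap B(x,r_0)$.
Let $\bar\P$ be the uniform mixture of the $\P_{f_w}$. Then
$\int f_w^2d\mu\le C\eta^2\log n/n$. If $\eta$ is small enough, then also
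$\operatorname{TV}(\P_0,\bar\P)\to0$.
\end{lemma}

\begin{proof}
The first claim follows from $\vol(S_w)\le C\eps R^{q-1}$. For independent
uniform $w,w'$, the chi-square divergence satisfies
\[
1+\chi^2(\bar\P,\P_0)=\E\Big(\int e^{f_wf_{w'}/\sigma^2}d\mu\Big)^n
\le\E e^H,\qquad H=C\eta^2n\eps^2\vol(S_w\cap S_{w'}).
\]
Here $0\le H\le C\eta^2\log n$. Since $q\ge2$, we have
$\P(|w^\top u|\le2\eps)\le C\min\{1,\eps/\|u\|\}$. Therefore
\[
\E H\le Cn\eps^2\int_{U_R}(\eps/\|u\|)^{3/2}du\le C(\eps/R)^{1/2}\log n.
\]
It follows that $\chi^2(\bar\P,\P_0)\le\E(He^H)\le Cn^{C\eta^2-b/2}\log n$,
which tends to zero for small $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Take $R=(\log n/n)^{1/(2\alpha+q)}$, $\eps=R^{(2\alpha+1)/3}$ and
\[
f_w(z)=\eta\,\Lambda_\eps\big(w^\top(z-x)\big)\chi_R(z).
\]
We have $n\eps^3R^{q-1}=\log n$ and $\eps/R=R^{2(\alpha-1)/3}$, so
Lemma~\ref{lem:rotate} applies. It gives
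$\int f_w^2d\mu\le C\eta^2R^{2\alpha+q}$. By \eqref{eq:member},
$f_w\in\N^\alpha(\Sm)$ for small $\eta$. Since $f_w(x)=\eta\eps$,
\eqref{eq:lecam} gives a lower bound of order
$\eps^2=(\log n/n)^{\gamma(\alpha)}$.

(b) There are $r_1\in(0,r_0]$ and $b>0$ with $\nu^\top\phi(u)\ge b\|u\|^2$ on
$U_{r_1}$. Take $\eps=n^{-2/(4+q)}$ and
\[
f(z)=\eta\,\varrho\big(\eps-\nu^\top(z-x)\big)\chi_{r_1}(z).
\]
In the chart, $f$ is supported in $\|u\|\le\sqrt{\eps/b}$. Hence
$\int f^2d\mu\le C\eta^2\eps^{2+q/2}=C\eta^2/n$. Apply \eqref{eq:member} and
\eqref{eq:lecam} with small $\eta$. On a sphere, take the inward normal for
$\nu$. The cutoff then has no effect on the support of $\mu$ for large $n$, so
it can be omitted.

(c) Fix a unit vector $\nu\in T^\perp$ and a $C^\infty$ function
$\psi:T\to[0,1]$ that equals one near zero and vanishes outside $U_1$. Let
$\eps=bR^\beta$, where $R$ solves $n\eps^3R^{q-1}=\log n$. Put
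\[
\phi(u)=\eps\{1-\psi(u/R)\}\nu.
\]
Then $\|D^j\phi\|\le CbR^{\beta-j}$ for $1\le j\le\beta$. For small fixed $b$
and large $n$, this graph carries a design in $\D_\beta$. Define
\[
f_w(z)=\eta\Big\{\Lambda_\eps\big(w^\top(z-x)\big)
-\Lambda_\eps\big((w+\nu)^\top(z-x)-\eps\big)\Big\}\chi_{r_0}(z).
\]
The expression in braces uses six units. At $z=\Psi(u)$ it equals
\[
\Lambda_\eps(w^\top u)-\Lambda_\eps\big(w^\top u-\eps\psi(u/R)\big).
\]
This is $\eps$ at $u=0$, is at most $\eps$ in absolute value, and vanishes
outside $S_w$. Since $\eps/R=bR^{\beta-1}$, Lemma~\ref{lem:rotate} applies.
With \eqref{eq:member} and \eqref{eq:lecam}, it gives a lower bound of order
$\eps^2\asymp(\log n/n)^{2/\{3+(q-1)/\beta\}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For (i), choose $\beta$ with $(3\beta-1)/2\ge\alpha$. Then $\bar\alpha=\alpha$,
and Theorem~\ref{thm:upper} matches Proposition~\ref{prop:lower}(a). For (ii),
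take $\beta=4$, so that $q_\beta=q/2$ and $\alpha_\beta=\alpha_\infty$, and use
Proposition~\ref{prop:lower}(b).

In (iii) the upper bound is Theorem~\ref{thm:upper}. For
$\alpha\le\alpha_\beta$ the lower bound is part (a) of the proposition. For
$\alpha>\alpha_\beta$ it is part (c) if $q_\beta=1+(q-1)/\beta$. Otherwise it
is part (b), applied to $\phi(u)=b\|u\|^2\nu$ with a small fixed $b>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogain}]
\emph{Upper bounds.} Repeat Step 1 of the proof of
Proposition~\ref{prop:error}, using \eqref{eq:lip} in place of
\eqref{eq:transfer2}. For any class of $K$-Lipschitz functions and
$\alpha\ge1$, this gives $|g_r(x)-f_0(x)|\lesssim r$. Hence
$\|f_0-f_0(x)\|_r\lesssim r$. Given $R_k=r\le r_0$, the average of the $k$
nearest responses thus has risk at most $Cr^2+\sigma^2/k$. For any covariates,
its conditional risk is at most $4F^2+\sigma^2$. Take $k\asymp n^{2/(2+q)}$ and
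use \eqref{eq:radius}.

\medskip\noindent\emph{Lower bound in (i).} Let $\eps=n^{-1/(2+q)}$, and let
$g$ be $\eta$ times the pyramid of Section~\ref{sec:example}. Its value is
nonnegative, so one unit carries it through each further layer. This uses at
most $(q+1)(d+2)+L$ nonzero parameters, and $g\in\F$ for a small $\eta$
independent of $L$. On $T$ we have $\sum_i\varrho(v_i^\top u)\ge b\|u\|$ for
some $b>0$. Hence $f=g\chi_{r_0}$ satisfies $f(x)=\eta\eps$ and
$\int f^2d\mu\le C\eta^2\eps^{2+q}=C\eta^2/n$. Apply \eqref{eq:member} and
\eqref{eq:lecam}.

\medskip\noindent\emph{Lower bound in (ii).} Choose
$\lambda_1,\ldots,\lambda_q$ so that
\[
\Gamma(t)=\Lambda_1(t)+\sum_{j=1}^q\lambda_j\Lambda_1(t-3j)
\]
has vanishing moments of orders $0,\ldots,q-1$. The linear system is
nonsingular: a polynomial of degree below $q$ that is orthogonal to $q$
disjoint tents has $q$ zeros, so it vanishes. Note that $\Gamma(0)=1$.

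Let $w$ be uniform on the unit sphere of $T$. The density $\pi$ of its first
coordinate $w_1$ is smooth near zero. Taylor expansion gives
\[
\E\,\Gamma(tw_1)=t^{-1}\int\Gamma(y)\pi(y/t)\,dy=O(t^{-q-1})
\qquad(t\to\infty).
\]
Thus $u\mapsto\E\,\Gamma(w^\top u)$ is square integrable on $T$. With
$\eps=n^{-1/(2+q)}$, the function
\[
\bar f(z)=\eta\eps\,\E\,\Gamma\big(w^\top(z-x)/\eps\big)\,\chi_{r_0}(z)
\]
has $\bar f(x)=\eta\eps$ and $\int\bar f^2d\mu\le C\eta^2/n$. By
\eqref{eq:lecam}, every estimator has risk at least of order $\eps^2$ at zero
or at $\bar f$.

Expand $\Gamma$ into ReLU units. This writes $\bar f$ as an average of
functions
\[
\pm C\eta\,\varrho\big(w^\top(z-x)-j\eps\big)\chi_{r_0}(z),
\qquad-1\le j\le3q+1.
\]
For small $\eta$ these belong to $\N^\alpha(\Sm)$ by \eqref{eq:member}. The
risk of a linear estimator is convex in $f_0$. Its risk at $\bar f$ is
therefore at most its maximal risk over $\N^\alpha(\Sm)$.
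\end{proof}

\section{Proofs for Section~\ref{sec:adaptive}}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $k^*$ be the largest $k\in\mathcal K_n$ with
$\bar r_k^{2\bar\alpha}\le C_2^{-3}k^{-1}\log n$. For large $n$ we have
$k^*\asymp k^\circ$ and $\bar r_{k^*}\le r_0$. Consider the event on which
\begin{itemize}
\item the conclusion of Proposition~\ref{prop:error} holds for all
$k\in\mathcal K_n$, and
\item $R_k\le\bar r_k$ for all $k\in\mathcal K_n$ with $k\ge k^*$ and
$\bar r_k\le r_0$.
\end{itemize}
By \eqref{eq:radius}, its complement has probability $O(n^{-2}\log n)$. The
squared error is at most $4F^2$, so the complement contributes negligibly to
the risk.

On the event, every grid point $k\le k^*$ has $R_k\le\bar r_{k^*}$, and so
$R_k^{2\bar\alpha}\le C_2^{-3}k^{-1}\log n$. Since
$\omega(r,\delta t)\le\delta^{1/3}\omega(r,t)$ for $\delta\le1$,
\[
|\hat f_k(x)-f_0(x)|\le(C_1+1)\,\omega(R_k,k^{-1}\log n)\le\tau_k
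\qquad(k\le k^*).
\]
Thus $k^*$ passes the test, and $\hat k\ge k^*$. Comparing $\hat k$ with $k^*$
gives
\[
|\hat f_{\hat k}(x)-f_0(x)|\le\tau_{\hat k}+2\tau_{k^*}.
\]
For every grid point $k\ge k^*$ we have $R_k\le(\sqrt d/r_0)\bar r_k$. When
$\bar r_k>r_0$, this follows from $R_k\le\sqrt d$. Moreover,
$\omega(\bar r_k,k^{-1}\log n)$ is non-increasing in $k$. Both thresholds are
therefore at most a constant times
\[
\omega\big(\bar r_{k^*},\log n/k^*\big)\asymp(\log n/n)^{\gamma(\bar\alpha)/2},
\]
which proves the theorem.
\end{proof}

\end{document}
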